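\documentclass[final]{siamltex}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wX}{\widehat X}
\newcommand{\wT}{\widehat T}

\title{On Optimal Multilevel Hierarchies in Algebraic Multigrid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Hermitian positive definite system, the best coarse space of a symmetric two-grid method is spanned by the slowest eigenvectors of the symmetrized smoother. We solve the corresponding optimization problem for any number of levels. We consider symmetric Galerkin cycles with arbitrary smoothers that converge in the energy norm. The fine grid smoother and the grid sizes are prescribed, and so is a bound on the gain, the factor by which each coarse smoother may be stronger than the restriction of the smoother one level above. No sparsity is imposed. We determine the exact minimum of the convergence factor over all interpolations and coarse smoothers for the V-cycle, the W-cycle and every higher cycle index. For AMLI cycles we also minimize over all acceleration polynomials of given degree with values in $[0,1]$. The minimum is attained by nested eigenvector spaces with diagonal coarse smoothers. Within this class we obtain a necessary and sufficient spectral condition for the existence of a uniformly convergent hierarchy. We also find the least total number of unknowns with which a V-cycle of fixed gain reaches a given rate; up to $O(n)$ it is a log-determinant. For the V-cycle with post-smoothing only, the same hierarchy is optimal in the energy norm, but a three-level example shows that it need not minimize the spectral radius.
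\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Optimal Multilevel Hierarchies}{Optimal Multilevel Hierarchies}

\section{Introduction}
An algebraic multigrid (AMG) method for the linear system
\[
Ax=b,
\]
with a Hermitian positive definite (HPD) matrix $A\in\C^{n\times n}$, alternates between a {\it smoother} $M$ and corrections computed in smaller spaces. If there is one coarse grid, given by an {\it interpolation} $P\in\C^{n\times r}$ of full rank, the symmetric method has the error propagation matrix
\begin{equation}\label{eq:stg}
E_{STG}=(I-M^{-H}A)\bigl(I-P(P^HAP)^{-1}P^HA\bigr)(I-M^{-1}A).
\end{equation}
All smoothers in this paper converge in the energy norm. For $M$ this means that $M+M^H-A$ is HPD, and then so is the symmetrized smoother $X$ given by
\begin{equation}\label{eq:X}
X^{-1}=M^{-1}+M^{-H}-M^{-1}AM^{-H}.
\end{equation}

The best choice of $P$ was identified by Xu and Zikatanov \cite{XuZ17} and by Brannick et al.\ \cite{Bra18}, on the basis of the identity in \cite{FalVZ05}. Garc\'ia Ramos and Nabben \cite{GarN19} derived it from the spectrum of the two-grid operator, and also studied the spectral radius and the condition number as measures of optimality.

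\begin{theorem}\label{thm:twogrid}
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $X^{-1}A$, with eigenvectors $u_1,\dots,u_n$, and let $r<n$. The minimum of $\rho(E_{STG})=\|E_{STG}\|_A$ over all $P$ of rank $r$ is $1-\lambda_{r+1}$. It is attained by $P=[u_1,\dots,u_r]$.
\end{theorem}

In practice the coarse system is solved by recursion. Let $A_L=A$ and $M_L=M$, and let $P_l\in\C^{n_l\times n_{l-1}}$ be interpolations with Galerkin matrices $A_{l-1}=P_l^HA_lP_l$. With smoothers $M_l$ and a coarsest grid solver $B_0$, the error propagation matrices are $E_0=I-B_0A_0$ and
\begin{equation}\label{eq:cycle}
\begin{split}
E_l&=(I-M_l^{-H}A_l)(I-C_l)(I-M_l^{-1}A_l),\\
C_l&=P_l\bigl(I-p_{l-1}(I-E_{l-1})\bigr)A_{l-1}^{-1}P_l^HA_l .
\end{split}
\end{equation}
The choice $p_l(y)=(1-y)^\gamma$ gives the {\it $\gamma$-cycle}, which is the V-cycle for $\gamma=1$ and the W-cycle for $\gamma=2$. If the $p_l$ are any real polynomials of degree at most $\gamma$ with $p_l(0)=1$ and $0\le p_l\le1$ on $[0,1]$, we speak of an algebraic multilevel iteration ({\it AMLI cycle}) of degree $\gamma$; see \cite{AxeV90,Vas08}.

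Which hierarchy minimizes $\rho(E_L)$? Theorem \ref{thm:twogrid} does not decide this. An interpolation that is inferior in a two-grid method might produce an easier coarse problem, and the operators of different levels do not commute.

To our knowledge, the existing optimality theory is confined to two levels. It has been extended to hierarchical basis methods \cite{Xu21} and to nonsymmetric problems \cite{Ali24,Krz25,NabR26a}, and it is known that eigenvectors need not minimize the spectral radius of a nonsymmetric two-level iteration \cite{CiaV21}. Multilevel theory, on the other hand, analyzes a given hierarchy. It provides upper bounds \cite{BraH83,McC85,NabR26b}, an exact identity for the V-cycle \cite{XuZ02}, and two-sided estimates \cite{NapN10,XuZh20}. These results are expressed through properties of the coarse spaces at hand and do not give the optimum over all hierarchies.

The question has content only if the coarse smoothers are limited in some way. Otherwise one can pick a basis in which $A_{L-1}$ is diagonal, so that one Jacobi step solves the coarse problem. We prescribe the {\it gain} $\mu_l$ from one level to the next. For Hermitian smoothers with symmetrizations $X_l$, it is a constant such that
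\[
P_l^HX_lP_l\le\mu_lX_{l-1}.
\]
Every hierarchy has finite gains, and for pointwise smoothers they are small numbers in standard examples. For the Laplacian, with the Jacobi diagonals in place of the $X_l$, linear interpolation in one dimension has gain at most $4$, and aggregation in boxes of side $s$ has gain $s$.

We will show that the smallest convergence factor of a $\gamma$-cycle with given sizes $n_l$ and gains $\mu_l$ is
\begin{equation}\label{eq:intro}
\max_{n_0<i\le n}\ \prod_{l:\,n_l\ge i}(1-\omega_l\lambda_i)_+^{\gamma^{L-l}},
\qquad \omega_l=\mu_{l+1}\cdots\mu_L ,
\end{equation}
where $x_+=\max(x,0)$ and $\omega_L=1$. For $L=1$ this is Theorem \ref{thm:twogrid}. Thus \eqref{eq:intro} is a lower bound for every symmetric Galerkin $\gamma$-cycle with convergent smoothers, and it is attained for every $A$ and $M$ and all sizes and gains. The optimal interpolations are in general dense. Section \ref{sec:main} proves this result and its counterpart for AMLI cycles. It also treats coarse smoothers that are inherited from the fine grid, for which no gain has to be prescribed. Section \ref{sec:cond} deals with the condition number, with uniform convergence, and with the least possible grid complexity.

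\section{Optimal hierarchies for Hermitian positive definite matrices}\label{sec:main}

Fix $A$, $M$, integers $L,\gamma\ge1$, and sizes
\[
0\le n_0\le n_1\le\dots\le n_L=n,\qquad n_0<n,\quad n_1\ge1 .
\]
A {\it hierarchy} consists of interpolations $P_1,\dots,P_L$ of full column rank, smoothers $M_1,\dots,M_{L-1}$ with $M_l+M_l^H-A_l$ HPD, and a Hermitian $B_0$ with $0\le B_0\le A_0^{-1}$. Several sweeps on one level are merged into a single $M_l$. If $n_0=0$, there is no level $0$ and $C_1=0$.

Level $l$ carries the $A_l$-inner product, and a star denotes the adjoint with respect to these inner products. We write $\le$ for the usual order of Hermitian matrices. For self-adjoint operators on level $l$, we write $F\preceq G$ if $A_lF\le A_lG$. Put
\[
S_l=I-M_l^{-1}A_l,\qquad Y_l=I-E_l .
\]
Then $S_l^*=I-M_l^{-H}A_l$, $P_l^*=A_{l-1}^{-1}P_l^HA_l$ and $P_l^*P_l=I$, so \eqref{eq:cycle} reads
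\begin{equation}\label{eq:rec}
E_l=S_l^*(I-C_l)S_l,\qquad C_l=P_l\bigl(I-p_{l-1}(Y_{l-1})\bigr)P_l^* .
\end{equation}
By induction, $0\preceq C_l\preceq I$ and $0\preceq E_l\preceq I$. In particular $\rho(E_L)=\|E_L\|_A$.

A non-Hermitian smoother has two symmetrizations, and we need both. Fix integers $\nu_1,\dots,\nu_L\ge1$ and define
\begin{equation}\label{eq:T}
T_l=X_l^{-1}A_l=I-(S_lS_l^*)^{1/\nu_l},\qquad
\wT_l=\wX_l^{-1}A_l=I-(S_l^*S_l)^{1/\nu_l}.
\end{equation}
The matrices $X_l$ and $\wX_l$ are HPD, and $T_l$ and $\wT_l$ have the same eigenvalues, which lie in $(0,1]$. The basic choice is $\nu_l=1$, for which $X_l$ is given by \eqref{eq:X}. The exponents serve to count repeated sweeps. If $S_l=(I-N^{-1}A_l)^s$ with a Hermitian $N\ge A_l$, then $\nu_l=2s$ gives $X_l=\wX_l=N$.

Given $\mu_2,\dots,\mu_L>0$, we call a hierarchy {\it admissible} if
\begin{equation}\label{eq:gain}
P_l^HX_lP_l\le\mu_l\wX_{l-1},\qquad l=2,\dots,L .
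\end{equation}
Any hierarchy is admissible for $\mu_l=\lambda_{\max}(\wX_{l-1}^{-1}P_l^HX_lP_l)$. As before, $\omega_l=\mu_{l+1}\cdots\mu_L$. We denote by $\lambda_1\le\dots\le\lambda_n$ the eigenvalues of $T_L$, and by $u_1,\dots,u_n$ corresponding $A$-orthonormal eigenvectors.

The optimum will be described by a scalar recursion. For $0\le y\le1$ let
\begin{equation}\label{eq:phi}
\varphi(y)=
\begin{cases}
1-(1-y)^\gamma&\text{for the $\gamma$-cycle},\\[2pt]
\sin^2\bigl(\min\{\gamma\arcsin\sqrt y,\ \pi/2\}\bigr)&\text{for AMLI cycles of degree $\gamma$}.
\end{cases}
\end{equation}
In both cases $\varphi$ is continuous, $\varphi(0)=0$, and $y\le\varphi(y)\le1$. For $n_0<i\le n$, let $l$ be the least index with $n_l\ge i$, and set
\begin{equation}\label{eq:scalar}
y_{l-1}=0,\qquad
1-y_j=(1-t_j)_+^{\nu_j}\bigl(1-\varphi(y_{j-1})\bigr),\quad j=l,\dots,L,
\end{equation}
where $t_j=\omega_j\lambda_i$. We define
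\begin{equation}\label{eq:Phi}
\eps_i=1-y_L,\qquad \Phi=\max_{n_0<i\le n}\eps_i .
\end{equation}

The difficulty in proving $\rho(E_L)\ge\Phi$ is that inequalities between polynomials in $T_l$ are not preserved when we pass to another level. Inequalities involving the rational functions
\[
\cH=\Bigl\{\,h(t)=\frac{t}{a+bt}\ :\ a>0,\ 0\le b\le1\Bigr\}
\]
are preserved. We will therefore bound each step of the cycle by a member of $\cH$, in such a way that nothing is lost at one chosen point. The first lemma does this for the smoothing.

\begin{lemma}\label{lem:smooth}
Let $h\in\cH\cup\{0\}$ and $\tau\in(0,1)$ with $h(\tau)<1$, and let $\nu\ge1$ be an integer. Then there is $\tilde h\in\cH$ such that
\[
(1-t)^\nu\bigl(1-h(t)\bigr)\ge1-\tilde h(t),\qquad 0\le t\le1,
\]
with equality at $t=\tau$.
\end{lemma}

\begin{proof}
The conclusion implies $\tilde h(\tau)<1$, and multiplication by $1-t$ preserves the inequality. By induction it suffices to treat $\nu=1$. If $h=0$, take $\tilde h(t)=t$. Otherwise let $e(t)=(1-t)(1-h(t))$. A direct calculation gives $1-e(t)=t/\psi(t)$, where
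\[
\psi(t)=\frac{a+bt}{1+a-(1-b)t},\qquad
\psi'(t)=\frac{a+b}{(1+a-(1-b)t)^2}.
\]
On $[0,1]$ the denominator of $\psi$ is positive and nonincreasing. Hence $\psi$ is increasing and convex there, and $\psi(1)=1$. Let $\tilde a+\tilde bt$ be its tangent at $\tau$. Then $\tilde b>0$ and
\[
\tilde a=\psi(\tau)-\tau\psi'(\tau)=-\frac{\tau^2e'(\tau)}{(1-e(\tau))^2}>0,
\]
because $e'(\tau)=-(1-h(\tau))-(1-\tau)h'(\tau)<0$. Convexity gives $\tilde a+\tilde bt\le\psi(t)$ on $[0,1]$, and in particular $\tilde a+\tilde b\le1$. So $\tilde h(t)=t/(\tilde a+\tilde bt)$ belongs to $\cH$ and satisfies $\tilde h\ge1-e$, with equality at $\tau$.
\end{proof}

The second lemma bounds the effect of repeated or accelerated coarse cycles.

\begin{lemma}\label{lem:accel}
Let $\tau\in(0,1)$ with $\varphi(\tau)<1$. There is a function $q(y)=y/(c+dy)$ with $c>0$, $d\ge0$ and $c+d\le1$ such that $q(\tau)=\varphi(\tau)$ and
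\[
1-p(y)\le q(y),\qquad 0\le y\le1,
\]
for every polynomial $p$ allowed in the cycle under consideration.
\end{lemma}

\begin{proof}
For the $\gamma$-cycle, apply Lemma \ref{lem:smooth} with $h=0$ and $\nu=\gamma$. The inequality at $y=1$ gives $c+d\le1$. This also covers AMLI cycles of degree one, where $p(y)\ge1-y=1-\varphi(y)$.

Now consider AMLI cycles with $\gamma\ge2$. The function $f(\theta)=2p(\sin^2\theta)-1$ is a real trigonometric polynomial of degree at most $2\gamma$ with $|f|\le1$ and $f(0)=1$. The Bernstein--Szeg\H{o} inequality \cite[Section 5.1]{BorE95} states that such a polynomial satisfies $(f')^2\le(2\gamma)^2(1-f^2)$. So $\arccos f$ has Lipschitz constant $2\gamma$, and $f(\theta)\ge\cos2\gamma\theta$ for $0\le\theta\le\pi/(2\gamma)$. Together with $p\ge0$, this shows that $1-p\le\varphi$ on $[0,1]$.

Let $y_*=\sin^2(\pi/(2\gamma))$ and $\psi(y)=y/\varphi(y)$. On $[0,y_*]$ the function $\varphi$ agrees with the polynomial
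\begin{equation}\label{eq:cheb}
1-p_*(y)=\sin^2(\gamma\arcsin\sqrt y)
\end{equation}
of degree $\gamma$. This polynomial has a simple zero at $0$, with derivative $\gamma^2$. Its other zeros $z_1,\dots,z_{\gamma-1}$, counted with multiplicity, are of the form $\sin^2(k\pi/\gamma)$ and exceed $y_*$. Therefore
\[
\psi(y)=\gamma^{-2}\prod_{k=1}^{\gamma-1}(1-y/z_k)^{-1},\qquad 0\le y\le y_*,
\]
which is increasing and convex. For $y\ge y_*$ we have $\psi(y)=y$. Since $\varphi(y_*)=1$ and $\varphi'(y_*)=0$, the two pieces have the same value and slope at $y_*$. Thus $\psi$ is increasing and convex on $[0,1]$.

Let $c+dy$ be the tangent of $\psi$ at $\tau$, and note that $\tau<y_*$. Then $d\ge0$, $c=\tau^2\varphi'(\tau)/\varphi(\tau)^2>0$ and $c+d\le\psi(1)=1$. Moreover $q\ge\varphi$, with equality at $\tau$.
\end{proof}

The coarsest levels will be treated as a perturbation of low rank. We write
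\[
F\preceq_kG\quad\text{if}\quad F\preceq G+Z\ \text{ for some }Z\succeq0\text{ of rank at most }k .
\]
This relation can be chained with $\preceq$, and it is preserved by $F\mapsto KFK^*$ for any $K$. The next lemma collects the matrix facts that we need.

\begin{lemma}\label{lem:matrix}
\begin{enumerate}
\item[(a)] If $F,G\succeq0$ and $F\preceq_kG$, then $q(F)\preceq_kq(G)$ for every $q(y)=y/(c+dy)$ with $c>0$, $d\ge0$.
\item[(b)] If \eqref{eq:gain} holds and $h\in\cH$, then $P_l\,h(\wT_{l-1})P_l^*\preceq h(\mu_lT_l)$ for $2\le l\le L$.
\item[(c)] For every real function $f$ on $(0,1]$ we have $S_l^*f(T_l)S_l=(I-\wT_l)^{\nu_l}f(\wT_l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Inversion reverses the order of positive definite operators, so $q$ preserves the order of positive semidefinite ones. If $F\preceq G+Z$, then $q(F)\preceq q(G+Z)$, and
\[
q(G+Z)-q(G)=c\,(cI+dG)^{-1}Z\,(cI+d(G+Z))^{-1}
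\]
is positive semidefinite of rank at most $k$.

(b) Let $h(t)=t/(a+bt)$ and $G=(a/\mu_l)X_l+bA_l$. Then $h(\mu_lT_l)=G^{-1}A_l$ and
\[
P_l\,h(\wT_{l-1})P_l^*=P_l(a\wX_{l-1}+bA_{l-1})^{-1}P_l^HA_l .
\]
By \eqref{eq:gain}, $P_l^HGP_l\le a\wX_{l-1}+bA_{l-1}$. Hence
\[
P_l(a\wX_{l-1}+bA_{l-1})^{-1}P_l^H\le P_l(P_l^HGP_l)^{-1}P_l^H\le G^{-1},
\]
where the last step uses that $G^{1/2}P_l(P_l^HGP_l)^{-1}P_l^HG^{1/2}$ is an orthogonal projection.

(c) The identity $S_l^*g(S_lS_l^*)S_l=S_l^*S_l\,g(S_l^*S_l)$ holds for polynomials $g$, and by interpolation on the spectrum for all functions. Now use \eqref{eq:T}.
\end{proof}

We can now determine the optimal hierarchy.

\begin{theorem}\label{thm:main}
Let $A$ and $M+M^H-A$ be HPD, and let the sizes $n_l$, the exponents $\nu_l$ and the gains $\mu_l$ be given.
\begin{enumerate}
\item[(a)] For the $\gamma$-cycle, the minimum of $\rho(E_L)=\|E_L\|_A$ over all admissible hierarchies is
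\begin{equation}\label{eq:product}
\Phi=\max_{n_0<i\le n}\ \prod_{l:\,n_l\ge i}(1-\omega_l\lambda_i)_+^{\nu_l\gamma^{L-l}} .
\end{equation}
\item[(b)] For AMLI cycles of degree $\gamma$, the minimum of $\rho(E_L)=\|E_L\|_A$ over all admissible hierarchies and all allowed polynomials $p_0,\dots,p_{L-1}$ is the number $\Phi$ defined by \eqref{eq:phi}--\eqref{eq:Phi}.
\end{enumerate}
In both cases the minimum is attained with the interpolations
\begin{equation}\label{eq:popt}
P_L=[u_1,\dots,u_{n_{L-1}}],\qquad P_l=\begin{bmatrix}I\\0\end{bmatrix}\quad(l<L),
\end{equation}
and with diagonal coarse smoothers. In {\rm(a)} one can take $B_0=A_0^{-1}$. In {\rm(b)} one can take a diagonal $B_0$ and $p_l=p_*$ from \eqref{eq:cheb} on all levels.
\end{theorem}

\begin{proof}
For the $\gamma$-cycle, \eqref{eq:scalar} reads $1-y_j=(1-t_j)_+^{\nu_j}(1-y_{j-1})^\gamma$. So \eqref{eq:product} agrees with \eqref{eq:Phi}, and we can treat both cases together.

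{\it Lower bound.} Take an admissible hierarchy and an index $i>n_0$. Let $l$, $t_j$ and $y_j$ be as in \eqref{eq:scalar}, and put $k=n_{l-1}$, so that $k<i$. We must show that $\rho(E_L)\ge1-y_L$, and we may assume $y_L<1$. Since $\varphi(1)=1$, the value $1$ propagates through the recursion once it occurs. Therefore
\[
0<t_j<1,\qquad \varphi(y_{j-1})<1,\qquad 0<y_j<1\qquad(l\le j\le L).
\]
We prove by induction that for $j=l,\dots,L$ there are $g_j\in\cH\cup\{0\}$ and $h_j\in\cH$ with
\begin{align}
C_j&\preceq_kg_j(T_j),& g_j(t_j)&=\varphi(y_{j-1}),\label{eq:indC}\\
Y_j&\preceq_kh_j(\wT_j),& h_j(t_j)&=y_j.\label{eq:indY}
\end{align}
The operator $C_l$ is positive semidefinite of rank at most $k$. So \eqref{eq:indC} holds for $j=l$ with $g_l=0$.

Suppose that \eqref{eq:indC} holds for some $j$. By \eqref{eq:rec} and Lemma \ref{lem:matrix}(c),
\[
Y_j=I-S_j^*S_j+S_j^*C_jS_j\ \preceq_k\ I-(I-\wT_j)^{\nu_j}\bigl(I-g_j(\wT_j)\bigr).
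\]
Apply Lemma \ref{lem:smooth} with $h=g_j$, $\tau=t_j$ and $\nu=\nu_j$, and call the resulting function $h_j$. The spectrum of $\wT_j$ lies in $(0,1]$, so the right-hand side is $\preceq h_j(\wT_j)$. Also
\[
1-h_j(t_j)=(1-t_j)^{\nu_j}\bigl(1-\varphi(y_{j-1})\bigr)=1-y_j .
\]
This is \eqref{eq:indY}.

Suppose next that \eqref{eq:indY} holds for some $j<L$, with $h_j(t)=t/(a+bt)$. Take $q(y)=y/(c+dy)$ from Lemma \ref{lem:accel} with $\tau=y_j$. The composition
\[
f(t)=q(h_j(t))=\frac{t}{ca+(cb+d)t}
\]
belongs to $\cH$, because $cb+d\le c+d\le1$. Since $0\preceq Y_j\preceq I$, Lemma \ref{lem:accel} and Lemma \ref{lem:matrix}(a),(b) give
\[
C_{j+1}\preceq P_{j+1}\,q(Y_j)P_{j+1}^*\preceq_kP_{j+1}f(\wT_j)P_{j+1}^*\preceq f(\mu_{j+1}T_{j+1}).
\]
The function $g_{j+1}(t)=f(\mu_{j+1}t)$ is in $\cH$. From $\mu_{j+1}t_{j+1}=t_j$ we get $g_{j+1}(t_{j+1})=q(y_j)=\varphi(y_j)$. This is \eqref{eq:indC} for $j+1$, and the induction is complete.

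For $j=L$ we have $t_L=\lambda_i$ and $Y_L\preceq h_L(\wT_L)+Z$ with $Z$ of rank less than $i$. The span of eigenvectors of $\wT_L$ for $\lambda_1,\dots,\lambda_i$ contains a vector $v$ with $Zv=0$ and $\|v\|_A=1$. As $h_L$ is increasing,
\[
(E_Lv,v)_A=1-(Y_Lv,v)_A\ge1-h_L(\lambda_i)=1-y_L .
\]
Hence $\rho(E_L)\ge\eps_i$ for all $i>n_0$.

{\it Attainment.} With \eqref{eq:popt} we have $A_j=I$ for $j<L$, and $P_L^HX_LP_L=\mathrm{diag}(1/\lambda_i)$. For each $i$ put
\[
\tau_{L,i}=\lambda_i,\qquad \tau_{j-1,i}=\min\{1,\mu_j\tau_{j,i}\}\quad(j=L,\dots,2).
\]
Given numbers $\beta_i\in(0,1]$, let $t_{L,i}=\lambda_i$ and $t_{j,i}=\beta_i\tau_{j,i}$ for $1\le j<L$. On the coarse levels define
\[
S_j=\mathrm{diag}\bigl((1-t_{j,i})^{\nu_j/2}\bigr)_{i\le n_j},\qquad
M_j=(I-S_j)^{-1},\qquad B_0=\mathrm{diag}(\beta_i)_{i\le n_0}.
\]
Then $X_j=\wX_j=\mathrm{diag}(1/t_{j,i})$. The hierarchy is admissible because $t_{j-1,i}\le\mu_jt_{j,i}$.

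All coarse error propagation matrices are diagonal. Moreover, $E_L$ has the same eigenvalues as $(I-C_L)S_LS_L^*$, which is diagonal in the basis $u_1,\dots,u_n$. Its $i$th entry is $1-y_L$, where $y_L$ is computed from \eqref{eq:scalar} with $t_{j,i}$ in place of $t_j$ and $1-p_{j-1}$ in place of $\varphi$. For $i\le n_0$ this recursion starts from $y_0=\beta_i$.

Let $y_j(\beta_i)$ denote the result of the same recursion with $\varphi$ retained. For $i\le n_0$ we have $y_L(1)=1$. For $i>n_0$ we claim that $1-y_L(1)=\eps_i$. If $\omega_j\lambda_i\le1$ for all $j\ge l$, then $\tau_{j,i}=\omega_j\lambda_i$ for these $j$ and the claim is clear. Otherwise $\tau_{j,i}=1$ at the largest $j$ with $\omega_j\lambda_i>1$, and both sides vanish.

In case (a) we have $1-p_j=\varphi$, so the choice $\beta_i=1$ gives $\rho(E_L)=\Phi$. In case (b), $1-p_*$ agrees with $\varphi$ on $[0,y_*]$, where $y_*=\sin^2(\pi/(2\gamma))$. The numbers $y_j(\beta_i)$ are nondecreasing in $j$. Hence the $i$th entry equals $1-y_L(\beta_i)$ whenever $y_{L-1}(\beta_i)\le y_*$. If $y_{L-1}(1)\le y_*$, take $\beta_i=1$. If not, then by continuity and $y_{L-1}(0)=0$ there is $\beta_i\in(0,1)$ with $y_{L-1}(\beta_i)=y_*$, and the $i$th entry is zero. So again $\rho(E_L)\le\Phi$.
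\end{proof}

The polynomial $p_*$ is a limiting case of the shifted Chebyshev polynomials of \cite{AxeV90}.

Theorem \ref{thm:main} optimizes interpolations and coarse smoothers together. In the setting closest to Theorem \ref{thm:twogrid}, only the interpolations are free and the smoothers are inherited from the fine grid. Let $N_L$ be HPD, and put
\begin{equation}\label{eq:inherit}
\begin{gathered}
N_{l-1}=P_l^HN_lP_l,\qquad \rho_l=\lambda_{\max}(N_l^{-1}A_l),\\
S_l=(I-\rho_l^{-1}N_l^{-1}A_l)^{s_l},
\end{gathered}
\end{equation}
with integers $s_l\ge1$. For $N_L=I$ and interpolations with orthonormal columns, this is Richardson smoothing on every level.

\begin{corollary}\label{cor:inherit}
Consider the $\gamma$-cycle with the smoothers \eqref{eq:inherit} and $B_0=A_0^{-1}$. Let $\eta_1\le\dots\le\eta_n$ be the eigenvalues of $N_L^{-1}A$. Then
\[
\min_{P_1,\dots,P_L}\rho(E_L)=\max_{n_0<i\le n}\ \prod_{l:\,n_l\ge i}\Bigl(1-\frac{\eta_i}{\eta_{n_l}}\Bigr)^{2s_l\gamma^{L-l}} .
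\]
The minimum is attained if the space of each level $l$ is spanned by the first $n_l$ eigenvectors of $N_L^{-1}A$.
\end{corollary}

\begin{proof}
Take $\nu_l=2s_l$, so that $X_l=\wX_l=\rho_lN_l$. Whatever the interpolations, \eqref{eq:gain} holds with $\mu_l=\rho_l/\rho_{l-1}$, and then $\omega_l\lambda_i=\eta_i/\rho_l$. The Courant--Fischer theorem gives $\rho_l\ge\eta_{n_l}$. So the lower bound follows from Theorem \ref{thm:main}(a). For the eigenvector spaces we have $\rho_l=\eta_{n_l}$, and $E_L$ is diagonal in the eigenvector basis. Its entries are zero for $i\le n_0$ and are the stated products for $i>n_0$.
\end{proof}

It is essential that \eqref{eq:gain} compares each smoother with its neighbor. Comparing each smoother directly with the finest one does not suffice.

\begin{example}\rm
Consider the V-cycle with $A=I$, $(n_0,n_1,n_2,n_3)=(0,1,2,2)$, all $\nu_l=1$, and $X_3=\mathrm{diag}(3,1)$. Let $v_\pm=(1,\pm1)^T/\sqrt2$, $0<\delta<1$, and
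\[
P_3=I,\qquad P_2=v_+,\qquad S_1=0,\qquad S_2=\sqrt{1-\delta}\,v_+v_+^T .
\]
Then $E_2=0$, and hence $E_3=0$. On the other hand, $P_2^TX_3P_2=2X_1$, and $\lambda_{\max}(X_2^{-1}X_3)\to2$ as $\delta\to0$. Inserting $\omega_1=\omega_2=2$ in \eqref{eq:product} would give the false lower bound $2/27$.
\end{example}

Next we consider the V-cycle with post-smoothing only,
\[
F_0=0,\qquad F_l=S_l^*\bigl(I-P_l(I-F_{l-1})P_l^*\bigr).
\]

\begin{corollary}\label{cor:post}
The minimum of $\|F_L\|_A^2$ over all admissible hierarchies is given by \eqref{eq:product} with $\gamma=1$. It is attained by the hierarchy of Theorem {\rm\ref{thm:main}(a)}.
\end{corollary}

\begin{proof}
Since $P_l^*P_l=I$, induction shows that $F_lF_l^*=E_l$, where $E_l$ belongs to the symmetric V-cycle with $B_0=A_0^{-1}$.
\end{proof}

For two levels and a Hermitian smoother with $M-A$ positive definite, it is shown in \cite{GarN19} that the interpolation that is optimal in the $A$-norm also minimizes the spectral radius of the post-smoothing method. This does not carry over to the joint problem on three levels.

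\begin{example}\rm
Let $A=I$, $(n_0,n_1,n_2)=(1,2,3)$, $\nu_1=\nu_2=2$, and $M_2^{-1}=\mathrm{diag}(\delta,\delta,1)$ with $0<\delta<1$. Choose real unit vectors $v,w$ with
\[
v^Te_3=\tfrac12,\qquad w^Tv=w^Te_3=1/\sqrt{18},
\]
which is possible because the corresponding Gram matrix is positive definite. Let $w$ span level $0$. Let $P_2=[v,v']$ be an orthonormal basis of $\mathrm{span}\{v,w\}$, and let $M_1^{-1}=\mathrm{diag}(1,\delta)$. As $\delta\to0$, the gain $\mu_2=\lambda_{\max}(M_1^{-1}P_2^TM_2P_2)$ satisfies $\mu_2\delta\to3/4$, and
\[
F_2\to(I-e_3e_3^T)(I-vv^T)(I-ww^T).
\]
The limit has the characteristic polynomial $x(x^2-x/3+1/36)$, so $\rho(F_2)\to1/6$. For the same gain, the hierarchy of Corollary \ref{cor:post} has spectral radius $(1-\delta)(1-\mu_2\delta)\to1/4$. Both statements persist if $M_1^{-1}$ and $M_2^{-1}$ are multiplied by $1-\delta$, which makes $M_l-A_l$ positive definite.
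\end{example}

\begin{remark}\rm
The proof of Theorem \ref{thm:main} uses $A$ only through the inner products in \eqref{eq:rec}. It therefore applies to a nonsingular non-Hermitian $A$ in a setting like that of \cite{NabR26a,NabR26b}. Let $H_L$ be HPD and $H_{l-1}=P_l^HH_lP_l$. Assume that each coarse grid projection is $H_l$-orthogonal, that $\|S_l\|_{H_l}<1$, that the post-smoother is the $H_l$-adjoint of $S_l$, and that $0\preceq E_0\preceq I$ in the $H_0$-inner product. Then \eqref{eq:rec} holds in these inner products, and so does Theorem \ref{thm:main}, with $H_l$ in place of $A_l$ in \eqref{eq:T}. The optimum is realized with the restrictions $P_l^HH_lA_l^{-1}$, for which $A_{l-1}=H_{l-1}$.
\end{remark}

\section{Optimal hierarchies with respect to condition number and complexity}\label{sec:cond}

Write $E_L=I-B_LA$, where $B_L$ is the multigrid preconditioner, and let $\kappa(B_LA)$ be the ratio of the extreme eigenvalues of $B_LA$.

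\begin{corollary}
For the $\gamma$-cycle with $n_0\ge1$ and $B_0=A_0^{-1}$, the minimum of $\kappa(B_LA)$ over all admissible hierarchies is $1/(1-\Phi)$, with $\Phi$ from \eqref{eq:product}. It is attained by the hierarchy of Theorem {\rm\ref{thm:main}(a)}.
\end{corollary}

\begin{proof}
If $E_{l-1}v=0$, then $(I-C_l)P_lv=0$. Starting from $E_0=0$, we see that every $E_l$ is singular. Thus $\lambda_{\max}(B_LA)=1$ and $\kappa(B_LA)=1/(1-\rho(E_L))$.
\end{proof}

Whether $\Phi$ stays away from one is decided by a single quantity. Let $g=\gamma$ for the $\gamma$-cycle and $g=\gamma^2$ for AMLI cycles, and define
\[
\Gamma=\min_{n_0<i\le n}\ \lambda_i\sum_{l:\,n_l\ge i}\nu_l\,\omega_l\,g^{L-l}.
\]

\begin{theorem}\label{thm:uniform}
In both cases of Theorem {\rm\ref{thm:main}},
\[
1-\Gamma\le\Phi\le\frac1{1+\Gamma}.
\]
Hence a family of problems with prescribed sizes and gains has uniformly convergent admissible hierarchies if and only if $\Gamma$ is bounded away from zero.
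\end{theorem}

\begin{proof}
Fix $i$ and let $x=\sum_{j=l}^L\nu_jt_jg^{L-j}$, in the notation of \eqref{eq:scalar}. It suffices to show that $1-x\le\eps_i\le1/(1+x)$.

We have $\varphi(y)\le gy$, by Bernoulli's inequality in the first case and by concavity of the sine on $[0,\pi/2]$ in the second. So $y_j\le\nu_jt_j+gy_{j-1}$, which gives $y_L\le x$.

For the other inequality we may assume $y_L<1$. Put $o_j=y_j/(1-y_j)$. Then
\[
\frac1{1-\varphi(y_{j-1})}\ge1+g\,o_{j-1},
\]
by Bernoulli's inequality in the first case, and by $\tan\gamma\theta\ge\gamma\tan\theta$ for $0\le\gamma\theta<\pi/2$ in the second. Therefore
\[
1+o_j\ge(1-t_j)^{-\nu_j}(1+g\,o_{j-1})\ge1+\nu_jt_j+g\,o_{j-1}.
\]
It follows that $o_L\ge x$ and $\eps_i=1/(1+o_L)\le1/(1+x)$.
\end{proof}

For spectra that follow a power law, as those of discrete elliptic operators typically do, this yields a sharp threshold.

\begin{corollary}\label{cor:weyl}
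Let $n_l=\sigma^ln_0$ with integers $\sigma\ge2$ and $n_0\ge1$, and let $\nu_l=\nu$ and $\mu_l=\mu\ge1$ on all levels. Suppose that
\[
c_1(i/n)^\alpha\le\lambda_i\le c_2(i/n)^\alpha,\qquad i=1,\dots,n,
\]
with positive constants $\alpha,c_1,c_2$ independent of $L$. Admissible hierarchies that converge uniformly in $L$ exist if and only if
\[
\gamma\mu\ge\sigma^\alpha\quad\text{for the $\gamma$-cycle},\qquad
\gamma^2\mu\ge\sigma^\alpha\quad\text{for AMLI cycles of degree $\gamma$}.
\]
\end{corollary}

\begin{proof}
If $n_{l-1}<i\le n_l$, then $\lambda_i\ge c_1\sigma^{-\alpha(L-l+1)}$, and the sum in the definition of $\Gamma$ is at least $\nu(g\mu)^{L-l}$. So $g\mu\ge\sigma^\alpha$ implies $\Gamma\ge c_1\nu\sigma^{-\alpha}$. If $g\mu<\sigma^\alpha$, the index $i=n_1$ gives $\Gamma\le c_2\nu L\,(g\mu/\sigma^\alpha)^{L-1}$, which tends to zero.
\end{proof}

As an illustration, take the standard Dirichlet Laplacian on a $d$-dimensional grid, with damped Jacobi smoothing, $X_l=2\,\mathrm{diag}(A_l)$, and with aggregation in boxes of side $s$. Each Galerkin step multiplies the stencil by $s^{d-1}$, while $P_l^TP_l=s^dI$. So $\mu=s$, $\sigma=s^d$ and $\alpha=2/d$. Uniform convergence requires $\gamma\ge s$ for the $\gamma$-cycle and $\gamma^2\ge s$ for AMLI cycles. The deterioration of the V-cycle with plain aggregation is well known; see, e.g., \cite{Brs95}. Corollary \ref{cor:weyl} shows that no other coarse spaces and coarse smoothers with the same sizes and gain can prevent it.

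Finally, we also optimize the number and the sizes of the grids. We take $n_0=0$, so that no part of the problem is left to a direct solver.

\begin{theorem}\label{thm:complexity}
Consider V-cycles with $n_0=0$, all $\nu_l=1$ and all $\mu_l=\mu>1$. Let $0\le\delta<1$, and let $k(\lambda)$ be the least integer $k\ge1$ with
\[
\prod_{j=0}^{k-1}(1-\mu^j\lambda)_+\le\delta .
\]
The minimum of $n_1+\dots+n_L$ over all $L$, all sizes and all admissible hierarchies with $\rho(E_L)\le\delta$ is
\[
W=\sum_{i=1}^nk(\lambda_i).
\]
With $X$ from \eqref{eq:X}, it satisfies
\[
n\log_\mu\bigl((1-\delta)(\mu-1)\bigr)\le W-\log_\mu\det(A^{-1}X)\le2n .
\]
\end{theorem}

\begin{proof}
Let $k_i$ be the number of levels with $n_l\ge i$, so that $\sum_ln_l=\sum_ik_i$. By Theorem \ref{thm:main}(a), an admissible hierarchy with these sizes and with $\rho(E_L)\le\delta$ exists if and only if $k_i\ge k(\lambda_i)$ for all $i$. The numbers $k(\lambda_i)$ are nonincreasing in $i$. So equality holds for all $i$ if we take $L=k(\lambda_1)$ and let $n_l$ be the number of indices with $k(\lambda_i)>L-l$. This proves the formula for $W$.

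The product vanishes once $\mu^{k-1}\lambda\ge1$, and hence $k(\lambda)\le\log_\mu(1/\lambda)+2$. The product is also at least $1-\lambda\mu^k/(\mu-1)$, and hence
\[
k(\lambda)\ge\log_\mu(1/\lambda)+\log_\mu\bigl((1-\delta)(\mu-1)\bigr).
\]
Summing over the eigenvalues completes the proof.
\end{proof}

Thus, for a fixed gain and rate, V-cycles with bounded grid complexity $(n_1+\dots+n_L)/n$ exist if and only if the geometric mean $\det(X^{-1}A)^{1/n}$ of the eigenvalues is bounded away from zero. Note that $W$ counts unknowns and not arithmetic operations. The lower bound applies to sparse interpolations as well, but we do not claim that they can attain it.

\section{Conclusion}
We have extended the theory of optimal interpolation from two grids to any number of levels. For symmetric Galerkin cycles with convergent smoothers and prescribed sizes and gains, the best possible convergence factor is an explicit function of the spectrum of the symmetrized fine grid smoother applied to $A$. Nested eigenvector spaces attain it for every cycle index and for AMLI cycles. The formula decides when uniform convergence is possible in this class and how many unknowns it requires. Two questions remain open here: the minimal spectral radius of nonsymmetric multilevel cycles, and how closely the multilevel optimum can be approached with sparse interpolations.

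\end{document}
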